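# Orienteering with Time Windows: One Chord Makes a Directed Cycle Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a directed graph with edge costs and one time window per vertex, the Covering Orienteering Problem asks for a walk that visits every vertex within its window. Buchin, Hagedoorn, Li and Rehs solve it in $O(n^4)$ time on directed cycles. We show that on a directed cycle with one chord it is NP-complete, even with unit costs.

The hardness withstands a large amount of extra speed. For every fixed $0<\delta<1/2$, it is NP-hard on these graphs to distinguish feasible instances from instances that remain infeasible for a vehicle that is $n^{1/2-\delta}$ times faster. For one chord, unit costs and integer windows, the exponent is optimal: given a feasible instance, we find a covering walk of speed $O(\sqrt n)$ in polynomial time.

More generally, consider the subdivisions of a fixed strongly connected digraph with at least two vertices. If this digraph is a cycle, we solve the covering problem in near-linear expected time. In every other case it is NP-complete, and maximising the collected profit has a polynomial-time approximation scheme but no fully polynomial one unless P = NP.

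## 1 Introduction

A vehicle on a one-way loop, such as a shuttle or a guided vehicle in a warehouse, only has to decide where to wait. Real loops often have a few sidings or shortcuts, and one might expect algorithms for loops to tolerate a bounded number of junctions. We show that exact algorithms for meeting time windows do not tolerate even one shortcut, unless P = NP.

Formally, an instance consists of a digraph $G$ with $n$ vertices, a start vertex $s$, positive integer edge costs $c$ and a budget $B$. Every vertex $v$ has a nonnegative profit and a window $[r_v,d_v]\subseteq[0,B]$ with integer endpoints. A *walk of speed $\sigma$* is a sequence of visits $(v,t)$ that begins with $(s,0)$. A visit $(v,t)$ may be followed by $(v,t')$ with $t'\ge t$, or by $(w,t')$ where $vw$ is an edge and $t'\ge t+c(vw)/\sigma$. The visit $(v,t)$ *collects* $v$ if $t\in[r_v,d_v]$. The speed is 1 unless stated otherwise, and in that case all times may be rounded down to integers. The Orienteering Problem with single time windows (OP-1TW) asks for a walk of maximum collected profit. Its covering version (COP-1TW) asks whether one walk can collect every vertex.

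Buchin, Hagedoorn, Li and Rehs [2] study both problems on directed cycles. They give an $O(n^4)$-time algorithm for the COP-1TW and a polynomial-time approximation scheme (PTAS) for the OP-1TW, and they ask whether the latter extends to more graphs. On general digraphs, Zhao and Xiao [8] approximate the OP-1TW within $O(\sqrt{\log n/\log\log n})$ and rule out constant factors unless P = NP. Relaxations have also been considered. Frederickson and Wittman [4] approximate the least speed needed to meet unit-length windows in undirected graphs, and Gao, Jia, Mitchell and Zhao [5] allow slightly enlarged windows on a line.

The closest lower bounds do not apply to single windows on one-way networks with few junctions. Tsitsiklis [7] shows that covering is NP-complete on an undirected line, where the vehicle can turn at every vertex. The hardness result in [2] for directed cycles needs several windows per vertex. The instances of [8] are ultrametrics of unbounded size.

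In this paper we consider the subdivisions of a fixed strongly connected digraph $H$ with at least two vertices. Table 1 summarises the results. The main one is a lower bound: if $H$ is not a cycle, then the COP-1TW is NP-hard, even with a gap of $n^{1/2-\delta}$ in the speed. This already holds for a unit-cost cycle with one chord, where we match the exponent with an algorithm.

| | Directed cycle | Cycle with one chord, unit costs | Subdivisions of a fixed non-cycle $H$ |
|---|---|---|---|
| COP-1TW | expected time $n\log^{O(1)}n$, Thm. 3 | NP-complete, Thm. 5 | NP-complete, Cor. 6 |
| Speed needed by polynomial-time algorithms | $1$ [2] | more than $n^{1/2-\delta}$, Thm. 5; at most $8\lceil\sqrt n\rceil$, Thm. 7 | more than $n^{1/2-\delta}$, Thm. 5 |
| OP-1TW | PTAS [2] | PTAS, no FPTAS, Sec. 4 | PTAS, no FPTAS, Sec. 4 |

**Table 1.** Results for one window per vertex. The lower bounds on speed and approximation assume P ≠ NP.

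The reduction uses the cycle as a queue. Avoiding the chord in one round forces the walk to postpone a vertex to the next round. This in turn forces it to postpone a vertex slightly further back on the cycle. After many rounds, the obligation reaches the other end of the chord and forces the walk to take it. Many such obligations can travel at the same time, and together they carry a planar formula row by row.

## 2 The Covering Orienteering Problem with Time Windows

We first separate the choice of edges from the choice of times. A *route* is a walk without times. The *position* of an occurrence of a vertex on a route is the cost of the route up to that occurrence. For later use, we allow a vertex to carry several *requests*, each with its own window.

**Lemma 1.** *Let a route and an integer starting time $t_0$ be given. Assign every request $v$ to an occurrence of its vertex, at position $\ell_v$. The route can be timed to collect every request at its assigned occurrence if and only if, for all requests $v,w$,*
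$$\ell_w\le d_w-t_0\qquad\text{and}\qquad \ell_w\le \ell_v+\max\{0,\,d_w-r_v\}.\tag{1}$$

*Proof.* The first condition is clearly necessary. If $\ell_w>\ell_v$, the walk must cover the distance $\ell_w-\ell_v$ between times $r_v$ and $d_w$, which gives the second.

Conversely, move at full speed, and wait at each occurrence until all requests assigned to it are released. The arrival time at position $\ell_w$ is the maximum of $t_0+\ell_w$ and the values $r_v+\ell_w-\ell_v$ with $\ell_v<\ell_w$. By (1), this is at most $d_w$. The departure time is at least $r_w$, so $w$ is collected. ∎

The next lemma adapts the monotone updating argument of [2, Theorem 4] to arbitrary routes.

**Lemma 2.** *Given an explicit route, a starting time and a set of requests, one can find in polynomial time a timing that collects all requests, if one exists.*

*Proof.* Assign every request to the last occurrence of its vertex. While an inequality in (1) with left side $\ell_w$ fails, move $w$ to the previous occurrence. Report failure if a required occurrence does not exist.

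Let $\ell^*$ be any solution of (1). Initially $\ell\ge\ell^*$. The right sides of (1) are monotone in $\ell$, so a violated inequality implies $\ell_w>\ell^*_w$, and the update preserves $\ell\ge\ell^*$. The procedure therefore finds a solution if there is one. It moves each request at most once per occurrence. ∎

### 2.1 Directed Cycle

On a cycle the occurrences of a vertex are evenly spaced, and (1) becomes a system of difference constraints. We count arithmetic on input numbers as unit time.

**Theorem 3.** *The COP-1TW on a directed cycle can be decided by a randomised algorithm that is always correct and has expected running time $n\log^{O(1)}n$.*

*Proof.* Let $C$ be the length of the cycle, and let $x_v\in[0,C)$ be the distance from $s$ to $v$. Write $\ell_v=x_v+k_vC$ with $k_v$ an integer. By Lemma 1, the instance is feasible exactly if there are integers with
$$0\le k_w\le\Big\lfloor\frac{d_w-x_w}{C}\Big\rfloor,\qquad k_w-k_v\le \omega_{vw}:=\Big\lfloor\frac{x_v-x_w+\max\{0,d_w-r_v\}}{C}\Big\rfloor .$$
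Form the usual constraint graph. It has arcs $vw$ of weight $\omega_{vw}$, and an extra node $o$ with arcs $ow$ of weight $\lfloor(d_w-x_w)/C\rfloor$ and arcs $wo$ of weight 0. The system is solvable if and only if this graph has no negative cycle. We replace the arcs $vw$ by a sparse network.

Sort the $2n$ window endpoints and halve the list recursively. At a split, let $\tau$ be the last time in the left half, and form two blocks of pairs $(v,w)$:

- the pairs with $r_v$ in the left half and $d_w$ in the right half, for which we put $\alpha_v=x_v+\tau-r_v$ and $\beta_w=x_w+\tau-d_w$;
- the pairs with $d_w$ in the left half and $r_v$ in the right half, for which we put $\alpha_v=x_v$ and $\beta_w=x_w$.

Every pair lies in exactly one block. In that block $\alpha_v\ge0$, $\beta_w<C$ and
$$\omega_{vw}=\lfloor\alpha_v/C\rfloor-\lfloor\beta_w/C\rfloor-\mathbf 1[\alpha_v\bmod C<\beta_w\bmod C].$$

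For each block create a hub, with an arc of weight $\lfloor\alpha_v/C\rfloor$ from each $v$ and an arc of weight $-\lfloor\beta_w/C\rfloor$ to each $w$. Also create a directed path of weight zero with one node for each $\alpha_v$ and each $\beta_w$, in increasing order of residues modulo $C$. In ties the $\beta$'s come first. Add an arc of weight $\lfloor\alpha_v/C\rfloor$ from $v$ to the node of $\alpha_v$, and an arc of weight $-\lfloor\beta_w/C\rfloor-1$ from the node of $\beta_w$ to $w$.

The shortest connection from $v$ to $w$ through these new nodes has weight $\omega_{vw}$. The new nodes alone span no cycle, so the existence of a negative cycle is preserved.

The resulting graph has $O(n\log n)$ nodes and arcs, and all weights are at least $-1$. An arc whose weight exceeds the number of nodes lies on no simple negative cycle and can be deleted. Bernstein, Nanongkai and Wulff-Nilsen [1] give a Las Vegas algorithm that detects negative cycles in a graph with $m$ arcs and polynomially bounded integer weights in expected time $m\log^{O(1)}m$. Applying it completes the proof. ∎

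The same system allows several requests per vertex. The Bellman–Ford algorithm solves it deterministically in polynomial time.

### 2.2 Beyond Directed Cycles

By Lemma 2, any hardness has to come from the choice of the route. We encode this choice with the following problem.

An instance of *Domino Selection* is an explicitly given grid of squares with dominoes and bars. A *domino* consists of two vertically adjacent squares, and the dominoes are pairwise disjoint. A *bar* is a horizontal run of squares, and bars may overlap. A *solution* is a set of squares that is contained in the union of the dominoes, contains at most one square of each domino, and meets every bar.

**Lemma 4.** *Domino Selection is NP-hard, even if all dominoes lie in even columns.*

*Proof.* We reduce from planar monotone rectilinear 3SAT, which de Berg and Khosravi [3] proved NP-complete. The input comes with a drawing without crossings. Variables are disjoint segments on the horizontal axis. Clauses are horizontal segments joined to their variables by vertical *legs*. Clauses above the axis have only positive literals, and clauses below it have only negative ones.

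After perturbing and rescaling, we may assume the following. The legs lie in distinct columns divisible by 4. Each clause runs from its first leg to its last, at an integer height whose absolute value exceeds the number of legs. All coordinates are polynomially bounded.

We first build an instance with vertical *links* of arbitrary length in place of dominoes, in which one end of each link is to be chosen. The clause segments become bars. Consider a variable whose upward legs lie in columns $x_1<\dots<x_q$. For each $k$, do the following.

- Shorten leg $k$ so that it starts at height $k$, and make it a link.
- Add a link, *stem* $k$, in column $x_k+2$ from height $k-1$ to height $k$.
- At height $k$, add a bar from the top of stem $k$ to the bottom of leg $k$. If $k<q$, add another bar from the top of stem $k$ to the bottom of stem $k+1$.

Treat the downward legs symmetrically. If the variable has legs on both sides, join its two first stems by a bar at height 0. Every bar meets only the links it is meant to join, and only at their ends.

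Call a link *outward* if its end further from the axis is chosen. The bars express three conditions:

- every clause has an outward leg;
- if leg $k$ or stem $k+1$ is outward, then so is stem $k$;
- the two first stems of a variable are not both outward.

If these conditions hold, no variable has outward legs on both sides, so the formula is satisfiable. Conversely, given a satisfying assignment, make outward exactly the links on the side of each variable's true literal. Then all three conditions hold.

Now replace each link of length $l$ in column $x$ by $l$ dominoes, one for each pair of consecutive rows, lying alternately in columns $x$ and $x+1$. In each of the $l-1$ intermediate rows, add a bar on these two columns. Meeting the new bars uses up $l-1$ of the dominoes. Hence either one of the two extreme squares can be chosen, but not both.

Extend every old bar by one square to the right. All links were in even columns, so each old bar contains the same link ends as before and no other domino square. Finally, translate the picture to positive columns and double all column numbers, stretching the bars accordingly. ∎

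When the grid is read row by row, the dominoes open and close in first-in-first-out order. This is the familiar connection between levelled planar graphs and queues [6]. The next proof implements such a queue with time windows.

**Theorem 5.** *Fix $0<\delta<1/2$ and a strongly connected digraph $H$ with at least two vertices that is not a directed cycle. For COP-1TW instances on subdivisions of $H$, with all numbers polynomially bounded in $n$, it is NP-hard to distinguish between the following cases:*

*(a) some walk of speed 1 collects every vertex;*

*(b) no walk of speed $n^{1/2-\delta}$ collects every vertex.*

*The same holds for directed cycles with one chord and unit costs.*

*Proof.* Take an instance from Lemma 4. Let $N$ be the maximum of the number of squares, the number of bars and $|V(H)|$. Let $\sigma\ge1$ be an integer, to be chosen at the end, and put
$$m=20\sigma N,\qquad M=m+1,\qquad R=mN,\qquad \Delta=3R,\qquad T=RM\Delta .$$
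The square in row $y\ge0$ and column $x\ge1$ gets the number $ym+x$, and we identify squares with their numbers. These are distinct and lie in $\{1,\dots,R-1\}$. A bar is an interval of numbers, and a domino is a pair $\{i,i+m\}$ with $i$ even.

**The graph.** Choose a cycle $K$ in $H$. Since $H$ is strongly connected and differs from $K$, some edge outside $K$ leaves a vertex $f$ of $K$. Extend this edge by a shortest path back to $K$, ending in a vertex $s$. We call the result the *siding*. The part of $K$ from $s$ to $f$ is the *main line*, and the rest of $K$ is the *shortcut*. If $s=f$, the main line is all of $K$ and the shortcut has no edges. The start vertex is $s$.

Subdivide the siding so that it has $R$ edges. Subdivide the main line so that it reads
$$s,\ Z_0,\ S_1,\ Z_1,\ \dots,\ S_m,\ Z_m,\ f,$$
where each *zone* $Z_z$ has $N$ vertices and each *section* $S_z$ has $R$ vertices. The edges of the main line, the siding and the shortcut cost 1. All other edges cost $\sigma T+1$.

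For the last claim of the theorem, use only a main line, a siding and a shortcut consisting of one edge. This graph is a unit-cost directed cycle with one chord.

A route on the edges of cost 1 traverses the main line repeatedly. We call these traversals *rounds* $0,1,2,\dots$, and we call the part just before round $j$ *crossing* $j$. Visits receive an *index* as follows:

| Visit | Index |
|---|---|
| inner vertex of the siding in crossing $j$ | $jM$ |
| section $S_z$ in round $j$ | $jM+z$ |
| zone $Z_z$ in round $j$ | $jM+z+\frac12$ |

Indices never decrease along the route, and all indices of a given vertex are congruent modulo $M$. The intended walk has index about $p$ at time $p\Delta$. We call the integer $p$ a *tick*.

**The windows.** We use four kinds of special vertices.

*Clocks.* For every odd tick $p=jM+z$ with $0\le j<R$ and $1\le z\le m$, one vertex of $S_z$ gets the window $[p\Delta,p\Delta]$. The first clock tick is 1 and the last is $RM-1$. Consecutive clock ticks differ by at most 4.

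*Relays.* For a domino $\{i,i+m\}$, put $p_k=iM+km$ for $0\le k\le m+1$. These ticks are even and satisfy
$$p_0=iM,\qquad p_{m+1}=(i+m)M,\qquad p_k\equiv-k\pmod M.$$
The domino gets relays $b_0,\dots,b_m$ with $b_k\in Z_{m-k}$. For $k<m$, the window of $b_k$ is $[p_k\Delta,\ p_{k+1}\Delta-1]$. The window of $b_m$ is $[p_m\Delta,\ p_{m+1}\Delta+3N]$. Two consecutive indices of $b_k$ are $p_k-\frac12$ and $p_{k+1}+\frac12$. We call visits with these indices *early* and *late*, respectively.

*Guards.* Every square $j$ has an *entry guard* in $Z_m$ with release time $jM\Delta$, and an *exit guard* in $Z_0$ with deadline $jM\Delta+3N$. For a domino $\{i,i+m\}$, the relay $b_0$ serves as the entry guard of $i$, and $b_m$ serves as the exit guard of $i+m$. Every other guard is *fixed*: its window consists only of the stated time. As the dominoes are disjoint, the exit guard of $i$ and the entry guard of $i+m$ are fixed.

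*Bar vertices.* For a bar $\{j,\dots,j'\}$, one inner vertex of the siding gets the window $[(jM-1)\Delta,\ (j'M+1)\Delta]$.

Each section receives at most $R$ special vertices. Each zone, and the siding, receives at most $N$. We can therefore place them on distinct vertices. In $Z_m$ we put the relays before the fixed guards, and in $Z_0$ we put them after the fixed guards.

All remaining vertices get the window $[0,B]$, where $B=T+n^2(\sigma T+1)$. By strong connectivity, they can all be collected after time $T$.

**From a solution to a walk of speed 1.** Let $X$ be a solution of Domino Selection. Take a route of $R$ rounds in which crossing $j$ follows the siding if $j\in X$, and the shortcut otherwise. We prescribe the following *appointments*, each consisting of an occurrence on the route and a time.

- The clock of tick $p$ is collected with index $p$.
- A fixed entry guard of square $j$ is collected with index $jM-\frac12$, and a fixed exit guard with index $jM+\frac12$.
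- If $i\in X$, all relays of the domino $\{i,i+m\}$ are collected late, at their deadlines. Otherwise they are all collected early, at their release times.

Each appointment belongs to a tick $p$, in the sense that its time lies in $[p\Delta-1,\ p\Delta+3N]$. Its index is then within $\frac12$ of $p$.

Different dominoes use different ticks. Indeed, $iM+km=i'M+k'm$ implies that $M$ divides $k-k'$. Thus $i=i'$ or $|i-i'|=m$, and the latter contradicts disjointness. Moreover, the ticks $p_1,\dots,p_m$ of a domino are even and not divisible by $M$, and each carries exactly one relay appointment.

It follows that a tick has at most one appointment, unless it is a tick $jM$ with appointments for both guards. This exception does not occur for $j\in X$. If $j$ is the first square of its domino, its entry guard is collected late. If $j$ is the second square, the first is not in $X$, so the exit guard of $j$ is collected early. Two appointments of the same tick are therefore joined by the shortcut. Their distance is at most $3N$, which is the time available.

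Next consider appointments of ticks $p<p'$. They occur in this order on the route. This is immediate from their indices unless $p'=p+1$ and both lie in the same zone. In that case, the appointment of the odd tick is a fixed guard and the other is a relay. Our placement within $Z_0$ and $Z_m$ then gives the correct order.

Put $q=p'-p$. The route between the two appointments meets at most $q+2$ zones, and at most $q+1$ sections or crossings. Its length is at most
$$(q+2)N+(q+1)(R+1)\le q(2R+3N+2)\le q\Delta-3N-1,$$
where we used $R\ge6N+3$. At least this much time is available. The first clock can also be reached in time, so one walk keeps all appointments.

Every $j\in X$ is even, so crossing $j$ takes place between the clocks of ticks $jM-1$ and $jM+1$. It collects the vertices of all bars that contain $j$. As $X$ meets every bar, all special vertices are collected.

**From a walk of speed $\sigma$ to a solution.** Suppose a walk of speed $\sigma$ collects every vertex, and fix one collecting visit per special vertex. Until it collects the last clock, the walk uses only edges of cost 1.

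In time $4\Delta$, the walk covers a distance of at most $12\sigma R<mR$. This is less than the length of the main line. Hence the first clock is collected in round 0, with index 1.

Suppose the clock of tick $p$ is collected with index $p$, and let $p'\le p+4$ be the next clock tick. The index of its visit is at least $p$ and congruent to $p'$. An index of $p'+M$ or more would require traversing every edge of the main line between the two visits, which is impossible. By induction, every clock is collected with index equal to its tick.

Consequently, the index of a visit at time $t\in[\Delta,(RM-1)\Delta]$ differs from $t/\Delta$ by at most 4. All special windows lie in this range. Since $M>20$ and $3N<\Delta$, the congruences give three facts.

1. A fixed entry guard of $j$ is collected with index $jM-\frac12$, and a fixed exit guard with index $jM+\frac12$.
2. Every relay is collected early or late.
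3. The vertex of a bar is collected in a crossing whose number belongs to that bar.

Let $X$ be the set of squares $j$ for which crossing $j$ uses the siding. By fact 3, $X$ meets every bar.

If the guards of $j$ are collected with indices $jM-\frac12$ and $jM+\frac12$, then crossing $j$ lasts at most $3N$ time units. Since $3N\sigma<R$, it cannot use the siding. By fact 1, the set $X$ therefore contains no square outside the dominoes.

Now let $\{i,i+m\}$ be a domino with $i\in X$. The exit guard of $i$ is fixed, so $b_0$ cannot be early, and by fact 2 it is late. If $b_{k-1}$ is late, the walk reaches index $p_k+\frac12$ before time $p_k\Delta$, the release time of $b_k$. Then $b_k$ cannot be collected with index $p_k-\frac12$, so it is late as well. Hence $b_m$ is late and has index $(i+m)M+\frac12$. The entry guard of $i+m$ is fixed, so $i+m\notin X$. Thus $X$ is a solution.

**Size.** The graph has $n\le500\sigma^2N^3$ vertices. Choose $\sigma=(500N^3)^{\lceil1/\delta\rceil}$. The construction then takes polynomial time, and all its numbers are polynomial in $n$. Moreover $n\le\sigma^{2+\delta}$, which implies $n^{1/2-\delta}\le\sigma$. Solvable instances of Domino Selection lead to case (a), and unsolvable ones lead to case (b). ∎

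In particular, the least speed at which all windows can be met is NP-hard to approximate within $n^{1/2-\delta}$ on these graphs. We also obtain a dichotomy.

**Corollary 6.** *Let $H$ be a strongly connected digraph with at least two vertices. If $H$ is a directed cycle, the COP-1TW on its subdivisions can be decided in near-linear expected time. Otherwise it is strongly NP-complete, even with unit costs.*

*Proof.* The first statement is Theorem 3. For membership in NP, guess the order of collection and follow shortest paths, waiting only for release times. For hardness, use the construction above with $\sigma=1$. Subdivide each expensive edge into edges of cost 1, and give the new vertices the window $[0,B]$. Here $B$ is reset to $T$ plus the square of the new number of vertices. ∎

## 3 The Covering Orienteering Problem with Extra Speed

For one chord and unit costs, the exponent in Theorem 5 cannot be increased unless P = NP. There are two regimes. Where short windows are frequent, they determine the route. Where they are absent, a fast vehicle has time for an extra lap, which separates the past from the future.

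**Theorem 7.** *Given a feasible COP-1TW instance on a directed cycle with one chord and unit costs, a walk of speed $8\lceil\sqrt n\rceil$ that collects every vertex can be found in polynomial time.*

*Proof.* As in [2, Lemma 3], we first shorten every gap between consecutive window endpoints, including time 0, to at most $2n$. Feasibility is preserved, because $2n$ steps suffice to visit all vertices and finish at any prescribed one. A walk for the new instance yields one for the old instance by stretching time. We may thus assume $B=O(n^2)$.

Let $\lambda=\lceil\sqrt n\rceil$. Let $a\ge2$ be the length of the path bypassed by the chord, which we again call the siding. Let $g$ be the length of the *short cycle*, the one that contains the chord. For the analysis, fix a covering walk $W$ of speed 1 that is at a vertex at every integer time and waits after its last move.

**Case 1: $a\le2\lambda$.** Replacing each use of the chord in $W$ by the siding gives a covering walk of speed $a$ on the cycle without the chord. We find such a walk by multiplying all window endpoints by $a$ and solving the system of Section 2.1.

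**Case 2: $g\le2\lambda$.** Contract the short cycle to one vertex that carries all its requests. The result is a feasible instance on a directed cycle. We solve it with integer times as in Section 2.1.

Consider a stay $[t,t']$ at the contracted vertex. By taking the entering and leaving edges at speed 2, we extend it to $[\max\{0,t-\frac12\},\ t'+\frac12]$. At speed $4g\le8\lambda$, half a time unit suffices to go around the short cycle and then to any prescribed vertex on it. We do this in every half unit of the extended stay, finishing at the tail of the leaving edge.

At each integer time $\tau\in[t,t']$, we arrange to be at the vertex of the short cycle with window $[\tau,\tau]$, if there is one. By feasibility there is at most one such vertex, and for $\tau=0$ it is $s$. Every longer window that meets $[t,t']$ contains one of the half units. So all requests served by the stay are collected.

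**Case 3: $a,g>2\lambda$.** Between any two vertices there is now at most one route with at most $2\lambda$ edges. Indeed, such a route is a path, and of two distinct paths with the same ends, one contains the whole siding.

Divide time into *periods* $[j\lambda,(j+1)\lambda]$ for $0\le j\le\lfloor B/\lambda\rfloor+1$. A period is *quiet* if it contains no entire window. Let $Q_1,\dots,Q_k$ be the quiet periods in order. The last of them starts after $B$. Define
$$I_0=[0,\max Q_1],\qquad I_i=[\min Q_i,\max Q_{i+1}]\quad(1\le i<k).$$

Set aside the vertices whose window contains a quiet period. Assign every other vertex $v$ to $I_i$, where $i$ is the number of quiet periods that start strictly before $r_v$. Its window lies in $I_i$, since it does not contain $Q_{i+1}$. Furthermore,
$$r_v\le\min Q_{i+1},\qquad\text{and}\qquad d_v>\max Q_i\ \text{ if } i\ge1.\tag{2}$$
The second inequality holds because the window would otherwise lie inside $Q_i$.

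For each period of $I_i$ that is not quiet, select a vertex whose window lies in that period. During $I_i$, the walk $W$ visits the selected vertices in the order of their periods. These visits divide $I_i$ into intervals of length at most $2\lambda$. Hence the route of $W$ during $I_i$ is determined by its first and last vertex.

We try all of these at most $n^2$ routes, requiring the first vertex to be $s$ when $i=0$, and apply Lemma 2. This gives a walk $W_i$ of speed 1 that starts at time $\min I_i$ and collects all vertices assigned to $I_i$. After its last collection, we let it wait until $\max I_i$.

The walks $W_{i-1}$ and $W_i$ overlap in $Q_i$. Compress the part of $W_{i-1}$ in $Q_i$ linearly into the first third of $Q_i$. Compress the part of $W_i$ in $Q_i$ into the last third. This requires speed 3, and by (2) every assigned vertex is still collected.

In the middle third, go once around the full cycle and continue to the first vertex of $W_i$. This takes at most $2n$ edges and thus speed at most $6n/\lambda\le6\lambda$. These laps join the walks and collect all vertices that were set aside. ∎

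## 4 The Orienteering Problem with Time Windows

We turn to maximising the profit. With unit profits, a $(1+1/n)$-approximation decides whether all vertices can be collected. Theorem 5 and Corollary 6 therefore imply the following.

**Corollary 8.** *Unless P = NP, the OP-1TW with unit costs and unit profits has no fully polynomial-time approximation scheme on directed cycles with one chord, nor on the subdivisions of any $H$ as in Theorem 5.*

This cannot be strengthened to hardness within a constant factor. The sprint technique of [2, Theorem 10] can be applied to each subdivided edge separately.

**Proposition 9.** *For every fixed digraph $H$ and every $0<\varepsilon\le1$, the OP-1TW on subdivisions of $H$ has a $(1+\varepsilon)$-approximation that runs in $n^{O(1/\varepsilon)}$ time. The constant in the exponent depends on $H$.*

*Proof.* Partition the vertices into *streets*. The start vertex and each vertex of $H$ form streets of their own, and the remaining vertices form maximal directed paths. There are $O(1)$ streets and $O(1)$ edges between them. Let $o_v$ be the distance to $v$ from the first vertex of its street. A walk is a sequence of *passes* through whole streets, where we complete the last pass after time $B$ if necessary.

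Some optimal walk $W$ follows shortest paths between consecutive collected vertices and waits only for release times. Each of its arrival and departure times is the cost of a subroute, added to 0 or to a release time. This cost is determined by the ends of the subroute and by how often it uses each edge between streets, which is at most $n$ times. All these times therefore lie in a computable set $\mathcal T$ of size $n^{O(1)}$.

Let $k=\lceil1/\varepsilon\rceil+1$, and charge each collected vertex to one pass that collects it. For every street, number its passes and choose the residue class modulo $k$ with the least charged profit. Turn the passes of this class into *sprints*, which keep their start and end times but wait only at the last vertex. The other passes retain a charge of at least $(1-1/k)\,\mathrm{OPT}$.

Consider two consecutive sprints of a street, starting at times $t<t'$. We use $t=-\infty$ before the first sprint and $t'=\infty$ after the last. Their *group* consists of the vertices of the street with
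$$t+o_v<r_v\le t'+o_v.$$
The groups partition the street. A vertex of the group with $d_v\ge t'+o_v$ is collected by the second sprint. Any other vertex of the group can be collected by a non-sprint pass only if that pass lies between the two sprints. There are at most $k-1$ such passes.

The *value* of the group is the profit of the vertices of the first kind, plus the largest profit that these passes can collect from the others. Here the passes have prescribed start and end times, and all their arrival and departure times must lie in $\mathcal T$. If there is no such timing, the second term is zero. The value is computed in $n^{O(k)}$ time by a dynamic program along the street, which stores the times of the passes at the current vertex.

A second dynamic program builds the sequence of passes. Its state contains the current street and time. For every street, it also contains the start time of the last sprint, and the start and end times of the at most $k-1$ passes since then. All finite stored times lie in $\mathcal T$, so there are $n^{O(k)}$ states.

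A transition follows an edge to the next street and appends a pass that is long enough to traverse it. If the pass is a sprint, the transition earns the value of the group it closes. Stopping earns the values of all open groups. Time increases with every transition, so this is a longest-path problem in an acyclic graph.

The value of every path is achieved by a walk, since groups are disjoint and different passes can be timed independently. The path corresponding to $W$ has value at least $(1-1/k)\,\mathrm{OPT}\ge\mathrm{OPT}/(1+\varepsilon)$. ∎

## 5 Conclusion and Open Problems

Unless P = NP, the cycle is the only nontrivial strongly connected digraph on whose subdivisions single time windows can be covered in polynomial time. The covering algorithm of [2] can thus be improved to near-linear expected time, but it cannot be extended by a single chord. Their approximation scheme extends to the subdivisions of every fixed digraph. Our lower bounds use the chord and say nothing about maximising the profit on a plain cycle.

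For one chord and unit costs, the speed needed by polynomial-time algorithms has exponent exactly $1/2$, again assuming P ≠ NP. Theorem 7 relies on both restrictions. Does speed $O(\sqrt n)$ suffice for one chord and arbitrary costs, and how does the exponent depend on $H$? It is also open whether the running time in Proposition 9 can be reduced to $f(\varepsilon)\,n^{O(1)}$.

## References

[1] A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *Proc. FOCS*, 2022.

[2] K. Buchin, M. Hagedoorn, G. Li and C. Rehs. Orienteering (with time windows) on restricted graph classes. arXiv:2410.12401, 2024.

[3] M. de Berg and A. Khosravi. Optimal binary space partitions for segments in the plane. *International Journal of Computational Geometry & Applications* 22(3), 2012.

[4] G. N. Frederickson and B. Wittman. Approximation algorithms for the traveling repairman and speeding deliveryman problems. *Algorithmica* 62, 2012. arXiv:0905.4444.

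[5] J. Gao, S. Jia, J. S. B. Mitchell and L. Zhao. Approximation algorithms for time-window TSP and prize collecting TSP problems. In *Algorithmic Foundations of Robotics XII*, Springer, 2020.

[6] L. S. Heath and A. L. Rosenberg. Laying out graphs using queues. *SIAM Journal on Computing* 21(5), 1992.

[7] J. N. Tsitsiklis. Special cases of traveling salesman and repairman problems with time windows. *Networks* 22(3), 1992.

[8] J. Zhao and M. Xiao. Directed $k$-Tour, $k$-Stroll, and Orienteering: constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.
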